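# Constant Laplacian Weights Stabilize Generic Leaderless Affine Motions on Connected Networks of Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** An affine formation can be set in motion without leaders by modifying the weights of its Laplacian matrix. The existing convergence theorems start from weights that stabilize the formation at rest, and they assume global or universal rigidity. We show that rigidity is not needed. Call a subgraph a *cluster* if it is 2-connected and has minimum degree at least $d+2$, where $d$ is the spatial dimension. Suppose that every agent lies in a cluster, that the generator of the motion is a cyclic matrix, and that the reference shape is generic for this motion. Then constant real weights stabilize the moving formation if and only if the graph is connected, and in that case every exponential rate is attainable. Almost every affine motion is cyclic, including all planar rotations and spirals. The result covers graphs on which no constant weights can stabilize the same shape at rest. We also show that the cyclicity assumption cannot be weakened if every rate is required.

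**Index Terms.** Affine formation control, multi-agent systems, graph connectivity, decentralized eigenvalue assignment.

## I. Introduction

A large robot team may consist of dense groups with few links between them. Two groups may share a single robot, or be joined by a single measurement. It is natural to ask whether such a team can travel in formation when each robot only adds up its relative position measurements with fixed weights.

Controllers of this type stabilize a shape up to affine transformations. Lin, Wang, Chen, Fu and Han [2] showed that a generic shape in $\mathbb R^d$ can be stabilized at rest with possibly asymmetric weights exactly when the graph is $(d+1)$-rooted. Zhao [3] maneuvered affine formations through leaders. Garcia de Marina, Jimenez Castellanos and Yao [4] removed the leaders on universally rigid frameworks by adding *motion parameters* to the weights.

The closest work is that of Bautista, Morella, Wang and Garcia de Marina [1]. In the plane, they compute the resulting trajectories. Their Theorem 2 gives convergence for generic globally rigid frameworks under a large enough gain. Apart from small complete graphs, generic global rigidity in $\mathbb R^d$ forces $(d+1)$-connectivity [5]. Both [1] and [4] treat the motion as a perturbation of a stable static design, so that approach cannot go below the condition of [2].

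Other recent work relaxes rootedness for special nongeneric shapes with leaders [6], or develops multicluster stress designs [7]. Controllers with internal states can work under much weaker graph conditions [8], [9]. Here we keep the memoryless, time-invariant control law of [1] and let the motion itself do the stabilizing. There are three contributions.

1. For cyclic motions and generic shapes, on graphs covered by clusters, we prove that connectivity is necessary and sufficient (Theorem 1). In particular, 2-connectivity and $d+2$ neighbors per agent suffice in every dimension.
2. Under the same assumptions, every solution converges to an exact affine trajectory at any prescribed exponential rate.
3. We give graphs in this class on which the static formation cannot be stabilized. We also give one on which the cyclic motions are exactly those that admit every rate.

The theorem has restrictions. For $d\ge2$, pure translations and uniform scalings are not cyclic. The weights are asymmetric and are computed offline for each motion, and we bound neither their size nor the transient. Globally rigid graphs need not be covered by clusters, so Remark 1 treats them separately.

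The design perturbs a set of weights at which a characteristic determinant vanishes identically. This idea is due to Wang [10] and to Leventides and Karcanias [11] in static output feedback. Their results need a generic plant or a rank condition. Our task is to construct such a point within the constraints of the graph and the motion, and to prove the rank condition there. We also use the classical relation between disjoint paths and generic minors [12], and the device of choosing the weights before the configuration, as in [13].

Section II fixes notation. Section III states the problem and a necessary condition. Section IV constructs the weights and proves the main theorem. Section V gives examples, and Section VI concludes. The longest proof is in the Appendix.

## II. Preliminaries

### A. Notation and graph theory

Throughout, $d\ge1$ and $r:=d+1$. For a matrix $M$, we write $M_X$ for its rows in $X$, $M_{XY}$ for a submatrix, and $\chi_M(s)=\det(s-M)$ for its characteristic polynomial. The unit vectors are $e_i$. A property holds *generically* if it holds outside the zero set of a nonzero polynomial.

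The graph $\mathcal G=(\mathcal V,\mathcal E)$ is simple and undirected, with $n$ nodes. For $X\subseteq\mathcal V$, let $\partial X$ be the set of nodes outside $X$ that have a neighbor in $X$. Put $\mathcal N[X]=X\cup\partial X$ and $\mathcal N[i]=\mathcal N[\{i\}]$. A matrix whose rows are indexed by nodes is *local* if each row $i$ is supported on $\mathcal N[i]$.

**Definition 1 (Cluster).** A *cluster* is a 2-connected subgraph with minimum degree at least $d+2$.

For example, a clique on $d+3$ nodes is a cluster. Clusters may be arbitrarily large, may overlap, and need not be rigid.

### B. Standard results

**(F1) Menger's theorem.** The maximum number of disjoint paths between two node sets equals the minimum size of a node set that meets all such paths. Paths of length zero are allowed.

**(F2) Diagonal stabilization [14], [15].** If the leading principal minors of a real square matrix $N$ are nonzero, there is a real diagonal $K$ such that all eigenvalues of $KN$ are positive.

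**(F3) Output injection [16].** Let $F$ be a square matrix and $c$ a nonzero row. Up to nonzero constants, the entries of $c\operatorname{adj}(s-F)$ are the maximal minors of the restriction of $s-F$ to $\operatorname{Ker}c$. Their monic greatest common divisor $g$ is the characteristic polynomial of $F$ on the unobservable subspace of $(F,c)$. In particular, the pair is observable exactly when $\operatorname{Ker}c$ contains no eigenvector of $F$. For real data and any real monic $\psi$ of the complementary degree, some real column $k$ gives $\chi_{F-kc}=g\psi$.

## III. Affine formation control in $\mathbb R^d$

### A. Framework and desired shape

The positions of the agents are the rows $p_i$ of $p\in\mathbb R^{n\times d}$. Given a reference shape $p^*$, define
$$P=[\mathbf 1\ \ p^*]\in\mathbb R^{n\times r},\qquad \mathcal S=\{P\Xi:\ \Xi\in\mathbb R^{r\times d}\}.$$
Thus $\mathcal S$ is the set of affine images of $p^*$. We assume that $n\ge r$ and that any $r$ rows of $P$ are independent, which is true generically.

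### B. Desired collective motion

A reference velocity $v^*\in\mathcal S$ can be written as $[0\ \ v^*]=PA$, where $A\in\mathbb R^{r\times r}$ has zero first column. We call $A$ the *motion*. The desired trajectories are $Pe^{At}\Xi$. For $d=2$, $A$ is the matrix $\kappa A_{v^*}$ of [1], and these trajectories are the subject of [1, Theorem 1].

**Definition 2 (Cyclic motion).** The motion $A$ is *cyclic* if each of its complex eigenvalues has a one-dimensional eigenspace.

Equivalently, there is a row $q$ such that $q,qA,\dots,qA^d$ are independent. We call such a row *cyclic* as well. It satisfies $q\xi\ne0$ for every eigenvector $\xi$ of $A$, and $qf(A)=0$ only if $\chi_A$ divides the polynomial $f$. If $A$ is cyclic and $p^*$ is generic, every row $P_i$ is cyclic.

Motions with distinct eigenvalues are cyclic, so almost every motion is. Planar rotations and spirals are examples. Screw motions in $\mathbb R^3$ with nonzero pitch are also cyclic.

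As in [1], the agents obey
$$\dot p_i=-\sum_{j\in\partial\{i\}}\tilde w_{ij}(p_i-p_j),\qquad\text{that is,}\qquad \dot p=Wp. \tag{1}$$
The weights are real and constant, and $\tilde w_{ij}\neq\tilde w_{ji}$ is allowed. The matrix $-W$ is the modified Laplacian.

**Definition 3 (Realization).** A *realization* of $A$ is a real local matrix $W$ with $WP=PA$. Its *shape eigenvalues* are its eigenvalues on $\mathbb R^n/\operatorname{Im}P$, which are the roots of $\chi_W/\chi_A$.

The first column of $WP=PA$ reads $W\mathbf 1=0$, so every realization has the form (1).

**Lemma 1.** *Let $\gamma>0$, and suppose that the shape eigenvalues of a realization $W$ have real part less than $-\max\{\gamma,\|A\|\}$. Then there is a constant $C$ such that every solution of (1) satisfies, for some $\Xi$ and all $t\ge0$,*
$$\|p(t)-Pe^{At}\Xi\|+\|\dot p(t)-PAe^{At}\Xi\|\le Ce^{-\gamma t}\|p(0)\|. \tag{2}$$

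*Proof.* No shape eigenvalue is an eigenvalue of $A$, so $\operatorname{Im}P$ has a $W$-invariant complement. Decompose the columns of $p(0)$ accordingly, as $p(0)=P\Xi+p'$. Then $p(t)-Pe^{At}\Xi=e^{Wt}p'$, and the spectrum of $W$ on the complement consists of the shape eigenvalues. ∎

### C. An obstruction to stabilization

The next count shows that the need for many disjoint paths comes from the eigenspaces of $A$. These are largest for the static formation $A=0$.

**Proposition 1.** *Let $\lambda$ be an eigenvalue of $A$ with geometric multiplicity $\nu$. Suppose that $X_1,\dots,X_t$ are disjoint node sets with $|\mathcal N[X_a]|\ge r$ for all $a$, and that*
$$\sum_{a=1}^t(\nu-|\partial X_a|)>\nu .$$
*Then $\lambda$ is a shape eigenvalue of every realization of $A$.*

*Proof.* The rows of $\lambda-W$ in $X_a$ are supported on $\mathcal N[X_a]$. They annihilate $P\operatorname{Ker}(\lambda-A)$, whose restriction to $\mathcal N[X_a]$ has dimension $\nu$. Their rank is therefore at most $|X_a|+|\partial X_a|-\nu$. Summing over $a$ gives $\dim\operatorname{Ker}(\lambda-W)>\nu$. This kernel meets $\operatorname{Im}P$ in dimension $\nu$, so it contains a vector outside $\operatorname{Im}P$. ∎

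## IV. Modified Laplacian matrix and affine maneuvering

In Subsections A–C, the graph is a single cluster with node set $\mathcal V$ and a distinguished node $\rho$, and $A$ is cyclic.

We split the agents into a fast *backbone* $I$ and a slow set $J$. The backbone weights are chosen almost singular. The backbone then amplifies one linear combination of the slow positions, and every slow agent can sense the result. This implements an output injection without communication. The main difficulty is to show that this one output observes all the slow shape errors.

### A. The backbone

**Lemma 2.** *There is a partition $\mathcal V=I\cup J$ with $\rho\in J$ such that:*

- *(B1) $I$ induces a connected graph, and $\partial I=J$;*
- *(B2) $|\partial X|\ge d+2$ for every nonempty $X\subseteq I$;*
- *(B3) every $j\in J\setminus\{\rho\}$ belongs to a set $X_j\subseteq I\cup\{j\}$ with $|\partial X_j|\le d+1$.*

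*Proof.* By 2-connectivity, $\mathcal V\setminus\{\rho\}$ satisfies (B1). Let $I$ be a minimal subset of it that satisfies (B1).

To prove (B2), we may assume that $X$ is connected, because the boundary of a component of $X$ lies in $\partial X$. The degree bound settles $|X|=1$, so let $|X|\ge2$. Fix $i\in X$, and let $t$ be its number of neighbors in $X$. A spanning tree of $X$ that contains the corresponding $t$ edges has at least $t$ leaves other than $i$.

For each such leaf $l$, the set $X\setminus\{l\}$ is connected. Some node of $\partial X$ must have $l$ as its only neighbor in $X$. Otherwise $\mathcal N[l]\subseteq\mathcal N[X\setminus\{l\}]$, and $I\setminus\{l\}$ would still satisfy (B1). This gives $t$ distinct nodes of $\partial X$ that are not adjacent to $i$. Adding the neighbors of $i$ outside $X$, we get $|\partial X|\ge\deg i\ge d+2$.

Finally, enlarge $I$ to a maximal subset of $\mathcal V\setminus\{\rho\}$ that satisfies (B2). This preserves (B1), and maximality gives (B3). ∎

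Note that $|J|=|\partial I|\ge d+2$. Call a node set $S$ *linked* if there are $|S|$ disjoint paths from $S$ to $J$.

Every set $S$ with at most $d+2$ nodes is linked. Otherwise (F1) gives a separator $T$ with $|T|<|S|$. The nodes reachable from $S\setminus T$ while avoiding $T$ then form a nonempty subset of $I$ whose boundary lies in $T$, contrary to (B2).

We first construct complex weights. Lemma 5 returns to real ones.

**Lemma 3.** *There is a local $L\in\mathbb C^{I\times\mathcal V}$ of rank $|I|$ such that:*

- *(L1) $\det L_{II}=0$, and all proper principal minors of $L_{II}$ are nonzero;*
- *(L2) for every linked $S\ne J$, the coordinates $z_i$, $i\in S$, are independent linear forms on $\operatorname{Ker}L$.*

*Proof.* Regard the allowed entries of $L$ as indeterminates. We first recall Frobenius's argument that $\Delta=\det L_{II}$ is irreducible. The determinant is linear in each row and each column, so in any factorization all variables of one row, or of one column, belong to the same factor. The diagonal entry ties row $i$ to column $i$. Each edge inside $I$ ties the rows of its two ends. By (B1), one factor contains all the variables.

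Next, every linked $S\ne J$ lies in a linked set $S'\ne J$ of size $|J|$. Stop the paths at their first node in $J$, and add the unused nodes of $J$. If the result is $J$, replace one node of $J\setminus S$ by a neighbor in $I$.

For such an $S'$, match each nonterminal node of a path to its successor, and match each remaining node of $I$ to itself. This is a bijection from $I$ to $\mathcal V\setminus S'$ along allowed entries. Hence the minor of $L$ on the columns $\mathcal V\setminus S'$ is a nonzero polynomial. It has the same degree as $\Delta$ and involves a column in $J$, so $\Delta$ does not divide it.

The proper principal minors of $L_{II}$ are nonzero and have smaller degree, so $\Delta$ does not divide them either. By the Nullstellensatz, $\Delta$ has a zero at which none of these minors vanishes. At that point $L$ has rank $|I|$, and each restriction $\operatorname{Ker}L\to\mathbb C^{S'}$ is bijective. ∎

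Let $x\in\mathbb C^{\mathcal V}$ be such that $x_J=0$ and $x_I$ spans $\operatorname{Ker}L_{II}$. By (L1), $x_I$ has no zero entry. The restriction $\operatorname{Ker}L\to\mathbb C^J$ has kernel $\mathbb Cx$, so its image is a hyperplane $\mathcal K=\operatorname{Ker}c$. Applying (L2) to the proper subsets of $J$ shows that every $c_j$ is nonzero.

Each $\mathcal N[i]$ contains a set of $d+2$ nodes that meets $I$. This set is linked, so
$$\dim\,(\operatorname{Ker}L)|_{\mathcal N[i]}\ge d+2\qquad\text{for all } i\in\mathcal V. \tag{3}$$

For $j\in J$, a row $o$ that is supported on $\mathcal N[j]$ and satisfies $ox=0$ induces a linear form on $\mathcal K\simeq\operatorname{Ker}L/\mathbb Cx$. Let $\mathcal O_j$ be the space of these forms. It contains the coordinate $z_j$, and by (3) its dimension is at least $r$. For $j=\rho$, we replace it by an $r$-dimensional subspace that contains $z_\rho$.

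**Lemma 4.** *The spaces $\mathcal O_j$ have the following properties:*

- *(O1) $\dim\mathcal O_j=r$ and $z_j\in\mathcal O_j$ for all $j\in J$;*
- *(O2) if $\Phi\subseteq J\setminus\{\rho\}$ is nonempty and $|J\setminus\Phi|\ge2$, then $\mathcal O_j\not\subseteq\operatorname{span}\{z_i:i\in\Phi\}$ for some $j\in\Phi$.*

*Proof.* Let $j\ne\rho$ and $Y_j=X_j\setminus\{j\}$. The degree bound shows that $Y_j$ is nonempty. We have $\partial Y_j\subseteq\partial X_j\cup\{j\}$. By (B2) and (B3), these two sets are equal and have $d+2$ elements. In particular, $\mathcal N[j]\subseteq\mathcal N[Y_j]$.

The rows $L_{Y_j}$ are independent and supported on $\mathcal N[Y_j]$. So the restriction of $\operatorname{Ker}L$ to $\mathcal N[Y_j]$ has dimension at most $d+2$. Together with (3), this proves (O1). It also shows that a vector of $\operatorname{Ker}L$ that vanishes on $\mathcal N[j]$ vanishes on $\mathcal N[Y_j]$.

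Now suppose that $\Phi$ violates (O2), and let $\mathcal T=\{z\in\operatorname{Ker}L:z_\Phi=0\}$. For $j\in\Phi$, each $z\in\mathcal T$ is a multiple of $x$ on $\mathcal N[j]$, and hence on $\mathcal N[Y_j]$.

For $i\notin\Phi$, the form $z_i$ is nonzero on $\mathcal T$. If $i\in I$, this holds because $x\in\mathcal T$. If $i\in J$, it follows from (L2). Partition $\mathcal V\setminus\Phi$ into classes of nodes whose forms on $\mathcal T$ are proportional.

For each $j\in\Phi$, the set $\mathcal N[Y_j]\setminus\Phi$ lies in a single class $Q(j)$. Evaluating at $x$ shows that $Q(j)\subseteq I$. If $j,j'\in\Phi$ are adjacent, then $j'\in\partial Y_j$. Thus $j'$ has a neighbor in $Y_j$, and $Q(j)=Q(j')$.

Fix one of these classes $Q$, and consider the paths from $Q$ to $J\setminus\Phi$ that avoid $\Phi$. If two of them were disjoint, with initial nodes $i$ and $i'$, then $\Phi\cup\{i,i'\}$ would be linked. By (L2), $z_i$ and $z_{i'}$ would be independent on $\mathcal T$, which is false. By (F1), some node $u\notin\Phi$ meets all these paths.

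Let $R$ be the set of nodes reachable from $Q\setminus\{u\}$ while avoiding $\Phi\cup\{u\}$. Then $R\subseteq I$ and $\partial R\subseteq\Phi\cup\{u\}$. Since $\partial I=J$, we have $R\ne I$, so $L_{RR}$ is invertible. On $\mathcal T$ we have $L_{RR}z_R=-L_{Ru}z_u$, so all nodes of $R$ lie in one class. Therefore $R=Q\setminus\{u\}$.

It follows that the nonempty set $R\cup\{j\in\Phi:Q(j)=Q\}$ has its boundary inside $\{u\}$. It also misses the at least two nodes of $J\setminus\Phi$. This contradicts 2-connectivity. ∎

### B. Motion parameters design

Let $Z\in\mathbb C^{J\times r}$ have its columns in $\mathcal K$. It will play the role of $P_J$. Call $Z$ *regular* if $o\mapsto oZ$ is a bijection from $\mathcal O_j$ to $\mathbb C^{1\times r}$ for every $j$. By (O1), a generic $Z$ is regular.

For regular $Z$, there are unique forms $F_j\in\mathcal O_j$ with
$$F_jZ=Z_jA. \tag{4}$$
Let $E(s)$ be the pencil on $\mathcal K$ with rows $sz_j-F_j$, $j\in J$, and let $y_j(s)$ be its maximal minor that omits row $j$. This minor has degree $|J|-1$, because the remaining coordinates form a basis of $\mathcal K^*$. Since $E(s)Z=Z(s-A)$, every $y_j$ is divisible by $\chi_A$.

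**Proposition 2.** *For generic $Z$:*

- *(a) the monic greatest common divisor of the $y_j$ is $\chi_A$;*
- *(b) $y_\rho/\chi_A$ is coprime to $\chi_A$;*
- *(c) there are no $s\in\mathbb C$ and nonzero $\zeta\in\mathcal K$ with $\zeta_\rho=0$ and $F_j\zeta=s\zeta_j$ for all $j\ne\rho$.*

*Proof.* See the Appendix. ∎

We now transfer this result to real weights and a given shape. Consider a vector $x$ with $x_J=0$, and local matrices $L$ and $M$, of sizes $I\times\mathcal V$ and $\mathcal V\times\mathcal V$, such that
$$\operatorname{rank}\,[P\ \ x]_{\mathcal N[i]}=d+2\quad\text{for all } i\in\mathcal V, \tag{5}$$
$$L[P\ \ x]=0,\qquad M[P\ \ x]=[PA\ \ 0]. \tag{6}$$
The off-diagonal entries of $M$ are the motion parameters.

Assume (L1), and fix $i_0\in I$. Each vector $\zeta$ on $J$ has a unique extension $\hat\zeta$ to $\mathcal V$ with $\hat\zeta_{i_0}=0$ and $L_i\hat\zeta=0$ for all $i\in I\setminus\{i_0\}$. Define the *reduced pair* $(F,c)$ by
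$$F\zeta=M_J\hat\zeta,\qquad c\zeta=L_{i_0}\hat\zeta. \tag{7}$$
Since $x_{i_0}\ne0$, the space $\mathcal K=\operatorname{Ker}c$ is again the restriction of $\operatorname{Ker}L$ to $J$. Moreover, $P_J$ has rank $r$, $cP_J=0$ and $FP_J=P_JA$. Properties (a)–(c) make sense for the rows of $F$ restricted to $\mathcal K$.

**Lemma 5.** *For generic real $p^*$, there are real $x,L,M$ that satisfy (5), (6) and (L1), and whose reduced pair satisfies (a)–(c) with all $c_j\neq0$.*

*Proof.* We first find a complex solution. Take $L$ and $x$ from Subsection A, and let $P$ be a generic matrix with $r$ columns in $\operatorname{Ker}L$. Then (5) follows from (3), and $Z=P_J$ satisfies Proposition 2. For $j\in J$, let $M_j$ be a local row that annihilates $x$ and induces $F_j$. The other rows of $M$ exist by (5).

The first column of $P$ has no zero entry, by (L2). For an invertible diagonal $\Lambda$, the substitution
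$$(P,x,L,M)\mapsto(\Lambda P,\ \Lambda x,\ L\Lambda^{-1},\ \Lambda M\Lambda^{-1})$$
preserves all the required properties. We may therefore assume that the first column of $P$ is $\mathbf 1$.

In each $\mathcal N[i]$, select $d+2$ nodes on which $[P\ \ x]$ is invertible. Solve (6) for the corresponding entries of $L$ and $M$ by Cramer's rule. These entries become rational functions, with real coefficients, of $p^*$, $x_I$ and the remaining entries.

Every other requirement is guaranteed by the nonvanishing of real rational functions that are nonzero at our complex solution:

- for (5) and (L1), the relevant minors;
- for $c_j\ne0$, the entries of $c$;
- for (a), a minor of order $|J|-r$ of the observability matrix of $(F,c)$;
- for (b), a resultant;
- for (c), the observability determinant of the pair with the index $\rho$ deleted.

The product of all their numerators and denominators is a nonzero real polynomial. For generic $p^*$, it remains a nonzero polynomial in the other variables. It is then nonzero at some real values of them. ∎

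### C. Eigenvalue assignment in a cluster

**Lemma 6.** *Take $P,x,L$ from Lemma 5. Let $M$ be any real local matrix with $Mx=0$, define $(F,c)$ by (7), and let $k\in\mathbb R^J$. Then there are real local matrices $W$ with $WP=MP$ such that $|I|$ eigenvalues have arbitrarily negative real parts, while the others are arbitrarily close to those of $F-kc$. The same holds when row and column $\rho$ are deleted from both $W$ and $F-kc$.*

*Proof.* By (5), there is a real local $U$ with $U[P\ \ x]=[0\ \ \mathbf 1]$. Extend $k$ by zero on $I$, and set
$$L^\varepsilon=L+\varepsilon e_{i_0}U_{i_0},\qquad M^\varepsilon=M+\varepsilon\operatorname{diag}(k)\,U .$$
We have $L^\varepsilon_{II}x_I=\varepsilon e_{i_0}$. With $I'=I\setminus\{i_0\}$, Cramer's rule gives $x_{i_0}\det L^\varepsilon_{II}=\varepsilon\det L_{I'I'}$. So for small $\varepsilon\ne0$, all principal minors of $L^\varepsilon_{II}$ are nonzero. Choose $K$ for this matrix by (F2), and define
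$$W=M^\varepsilon-h\begin{bmatrix}KL^\varepsilon\\0\end{bmatrix}. \tag{8}$$
This matrix is local, and $WP=MP$.

Let $h\to\infty$ with $\varepsilon$ fixed. The limit of $W/h$ has $|I|$ negative eigenvalues, so $|I|$ eigenvalues of $W$ have real parts tending to $-\infty$. Also,
$$h^{-|I|}\chi_W\to\det(KL^\varepsilon_{II})\,\chi_{\Sigma},\qquad \Sigma=M^\varepsilon_{JJ}-M^\varepsilon_{JI}(L^\varepsilon_{II})^{-1}L^\varepsilon_{IJ}.$$
Hence the other eigenvalues tend to those of $\Sigma$.

To compute $\Sigma$, note that the solution of $L^\varepsilon z=0$ with $z_J=\zeta$ is $z=\hat\zeta+\beta x$, where $\varepsilon\beta=-c\zeta-\varepsilon U_{i_0}\hat\zeta$. Therefore
$$\Sigma\zeta=M_J^\varepsilon z=F\zeta+\varepsilon\beta k+O(\varepsilon)=(F-kc)\zeta+O(\varepsilon).$$
Choose $\varepsilon$ small first, and then $h$ large. Deleting row and column $\rho$ from $W$ deletes them from $\Sigma$, which proves the last claim. ∎

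**Proposition 3.** *For generic $p^*$ on a cluster and every $\gamma>0$, each of the following is achieved by some real local $W$.*

- *(i) $WP=PA$, and the shape eigenvalues lie in $\operatorname{Re}s<-\gamma$.*
- *(ii) $WP=PA$, and $W$ with row and column $\rho$ deleted has its spectrum in $\operatorname{Re}s<-\gamma$.*
- *(iii) Given a real cyclic row $q$, we have $WP+\theta e_\rho q=PA$ for some $\theta\in\mathbb R$, and the whole spectrum of $W$ lies in $\operatorname{Re}s<-\gamma$.*

*Proof.* Take the data of Lemma 5. We may assume that $\gamma>\|A\|$.

(i) By (a) and (F3), some real $k$ gives $\chi_{F-kc}=\chi_A\psi$, with the roots of $\psi$ in $\operatorname{Re}s<-\gamma$. Lemma 6 gives a realization with exactly $r$ eigenvalues outside this half-plane. Since $\chi_A$ divides $\chi_W$, these are the eigenvalues of $A$.

(ii) By (c), the reduced pair with the index $\rho$ deleted is observable. Apply (F3) and the last claim of Lemma 6.

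(iii) By (5), there is a real row $o$ supported on $\mathcal N[\rho]$ with $o[P\ \ x]=[q\ \ 0]$. Replace $M$ by $M-\theta e_\rho o$. This changes only row $\rho$ of $F$. By (F3) and Lemma 6, it suffices to show that the new pair is observable for some real $\theta$.

An unobservable eigenvalue $s$ must be one of the finitely many roots of $y_\rho$, and $y_\rho$ does not depend on $\theta$. If $\chi_A(s)\ne0$, then by (a) some $y_j(s)$ is nonzero at $\theta=0$. This minor is affine in $\theta$, so it vanishes for at most one $\theta$.

If $\chi_A(s)=0$, consider the operator $F'$ on $\mathcal K$ defined by $(F'\zeta)_j=F_j\zeta$ for $j\ne\rho$. Its characteristic polynomial is proportional to $y_\rho$, and $F'P_J=P_JA$. By (b), every eigenvector of $F'$ for $s$ has the form $P_J\xi$ with $A\xi=s\xi$. Row $\rho$ of the new pair would then require $\theta q\xi=0$. This fails for $\theta\neq0$, because $q$ is cyclic. Thus all but finitely many $\theta$ work. ∎

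### D. Stability analysis

We return to the whole graph.

**Theorem 1.** *Let $d\ge1$, let $A$ be a cyclic motion, and suppose that every node of $\mathcal G$ belongs to a cluster. For all $p^*$ outside a proper algebraic set that depends only on $\mathcal G$ and $A$, the following are equivalent.*

1. *The graph $\mathcal G$ is connected.*
2. *For some realization of $A$, the distance from $p(t)$ to $\mathcal S$ tends to zero for every $p(0)$.*
3. *For every $\gamma>0$, some realization of $A$ has all its shape eigenvalues in $\operatorname{Re}s<-\gamma$ and satisfies (2) for every $p(0)$.*

*Proof.* Clearly 3) implies 2). If $\mathcal G$ is disconnected, apply Proposition 1 to two components, with $\lambda=0$ and $\nu=1$. Zero is then a shape eigenvalue of every realization, so 2) implies 1).

Assume 1), and let $\gamma>\|A\|$ without loss of generality. Exclude the shapes for which some $P_i$ is not cyclic, or for which Proposition 3 fails for one of the finitely many choices of a cluster and a node $\rho$.

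Let $\mathcal G'$ be the union of all clusters. Each block of $\mathcal G'$, meaning each maximal 2-connected subgraph, is a union of clusters and hence a cluster. We define the rows of $W$ one block at a time. For the first block, use Proposition 3(i). Afterwards, let $S$ be the set of nodes already treated, and proceed as follows while $S\ne\mathcal V$.

- Suppose that an unused block meets $S$. Within each component of $\mathcal G'$, the used blocks have a connected union. The tree structure of blocks then implies that the new block meets $S$ in a single node $\rho$. Give its other nodes their rows from Proposition 3(ii).
- Otherwise, $S$ is a union of components of $\mathcal G'$. By connectivity, an edge of $\mathcal G$ joins some $i\in S$ to some $\rho\notin S$. Apply Proposition 3(iii), with $q=P_i$, to a block that contains $\rho$, and set $W_{\rho i}=\theta$.

The resulting $W$ is local and satisfies $WP=PA$ row by row. It is block triangular in the order of construction. Its first diagonal block contributes the factor $\chi_A$, and all remaining eigenvalues lie in $\operatorname{Re}s<-\gamma$. Lemma 1 gives (2). ∎

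**Corollary 1.** *In any dimension $d$, statement 3) holds for every cyclic motion and generic $p^*$ on every 2-connected graph with minimum degree at least $d+2$.*

**Remark 1 (The rigid case).** On a $(d+1)$-connected graph, statement 3) holds for generic $p^*$ and every motion, with no cluster assumption. This covers the graphs in [1], and it is essentially the high-gain argument of [1], [2].

Let $J$ be any $r$ nodes, and let $I=\mathcal V\setminus J$. By (F1), all sets of $r$ nodes are linked. By the matching argument of Lemma 3, a generic local $L$ has a kernel basis $P$ in which any $r$ rows are independent. All principal minors of $L_{II}$ are nonzero as well. The scaling and Cramer's rule steps of Lemma 5 give a real $L$ of this kind for generic $p^*$. Now take any realization $M$, and use (8) with $\varepsilon=0$. Since $\Sigma P_J=P_JA$, the real parts of all shape eigenvalues tend to $-\infty$ as $h\to\infty$.

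**Remark 2 (Genericity).** The motion is fixed first, and the shape is generic relative to it. Unlike [1], we do not require the origin of the body frame to be the centroid. The theorem makes no claim about a particular symmetric shape, or about a rotation whose center is exactly the centroid.

## V. Examples

The examples below are exact and can be checked by hand.

### A. A formation that can move but cannot rest

Let $d\ge2$. Take $t\ge4$ cliques on $d+3$ nodes, and delete one edge from each. Use the ends of the deleted edges to join the cliques in a ring. The result is 2-connected and $(d+2)$-regular, so Corollary 1 applies.

Each of the $t$ groups has two boundary nodes. For $A=0$ we have $\nu=d+1$, and $t(d-1)>d+1$. By Proposition 1, no constant weights stabilize a generic shape at rest on this graph. The static design from which [1] and [4] start therefore does not exist here.

### B. Sharpness of the assumptions

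Take four disjoint cliques on $d+3$ nodes, and join three of them to the fourth by one edge each. Theorem 1 applies to every cyclic motion. If $A$ is not cyclic, some eigenvalue $\lambda$ has $\nu\ge2$, and then $3(\nu-1)>\nu$. By Proposition 1, $\lambda$ is a shape eigenvalue of every realization. So on this graph, statement 3) holds for generic shapes exactly when the motion is cyclic.

For $d\ge2$, the degree $d+2$ in Definition 1 cannot be lowered to $d$. On the 2-connected, $d$-regular graph $K_{d,d}$, the equation $WP=PA$ determines $W$, so the rate cannot be chosen.

### C. A square attached at one corner

This example shows the effect behind Proposition 3(ii) on a graph slightly smaller than a cluster. Consider the planar rotation $v^*(x,y)=(-y,x)$. Let agents $0,1,2,3$ form a clique, with reference positions $(1,0),(0,0),(0,1),(1,1)$. Only agent $0$ belongs to the rest of the formation. Put $\delta=p_0-p_1+p_2-p_3$, and set
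$$\begin{aligned}
\dot p_1&=\gamma^3\delta,\\
\dot p_2&=p_2-p_3+(\gamma^3+3\gamma^2-1)\delta,\\
\dot p_3&=2p_2-p_1-p_3+(3\gamma^2+3\gamma-1)\delta .
\end{aligned}$$
These rows satisfy $W_iP=P_iA$, and their block on $\{1,2,3\}$ has characteristic polynomial $(s+\gamma)^3$. At rest, the square could be deformed by any linear map about agent $0$. During the rotation, the trajectory of that one agent determines the whole square.

## VI. Conclusions

For cyclic motions of generic shapes on graphs covered by clusters, constant real weights achieve leaderless affine maneuvering exactly when the graph is connected. They then do so at any exponential rate. In this setting, rigidity is not a requirement of the moving formation.

Three questions remain open here. The first is whether the degree $d+2$ can be lowered to $d+1$. The second is whether a degree bound alone can replace the cover by clusters. The third is how large the weights and the transients must be.

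## Appendix

### A. Proof of Proposition 2

Let $m=\dim\mathcal K=|J|-1\ge r$. Let $E^\circ(s)$ be the pencil $E(s)$ with row $\rho$ replaced by $z_\rho$. The entries of both pencils are rational in $Z$.

Let $g$ and $g^\circ$ be the monic greatest common divisors of the maximal minors of $E$ and $E^\circ$, computed over the field of rational functions of $Z$. For generic $Z$, they specialize to the greatest common divisors at $Z$. Statements (a) and (c) say that $g=\chi_A$ and $g^\circ=1$.

**Step 1: $g$ and $g^\circ$ do not depend on $Z$.**

Let $J^*=J$ for the pencil $E$, and $J^*=J\setminus\{\rho\}$ for $E^\circ$. For generic $Z$, each root $s$ of the corresponding divisor has a unit vector $\zeta\in\mathcal K$ with
$$s\zeta_j=F_j\zeta\quad(j\in J^*),\qquad \zeta_j=0\quad(j\notin J^*). \tag{9}$$
Hence the roots are bounded near every regular $Z$.

Let the rows of $O_j$ be a basis of $\mathcal O_j$. The nonregular matrices form the union of the hypersurfaces $\det(O_jZ)=0$. Each is irreducible, because the entries of $O_jZ$ are independent linear forms in $Z$.

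Distinct spaces $\mathcal O_j$ give distinct hypersurfaces. Indeed, $\mathcal O_j$ annihilates a vector exactly when every $Z$ with that first column lies on its hypersurface.

Fix one of these hypersurfaces, with space $\mathcal O$ and basis $O$, and put
$$T=\{j\in J^*:\mathcal O_j=\mathcal O\}.$$
We show that the roots are bounded near its generic point $Z^0$. The rows $F_j$ with $j\in J^*\setminus T$ are bounded near $Z^0$, which settles the case $T=\emptyset$. If $T=J$, then $\mathcal O=\mathcal K^*$ and $m=r$, so $g=\chi_A$ by comparing degrees.

In the remaining case, $\omega=\sum_{j\in T}c_jz_j$ is a nonzero element of $\mathcal O$. We claim that
$$\operatorname{rank}\begin{bmatrix}OZ^0\\ \omega Z^0A\end{bmatrix}=r. \tag{10}$$
By irreducibility, it is enough to find one point of the hypersurface where this holds. Take $\omega$ as the first row of $O$, and note that the matrix $OZ^0$ can be prescribed freely. Let its first row be a cyclic row $q$. Let its row space be a hyperplane that contains $q$ but not $qA$. This proves (10).

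Suppose now that $Z\to Z^0$ through generic values and that $|s|\to\infty$ in (9). Then $\zeta_j\to0$ for $j\notin T$. Put $\xi=(OZ)^{-1}O\zeta/s$. By (4), we have $\zeta_j=Z_jA\xi$ for $j\in T$. Using $c\zeta=0$, we get
$$OZ\xi=O\zeta/s\to0,\qquad \omega ZA\xi=-\sum_{j\notin T}c_j\zeta_j\to0 .$$
By (10), $\xi\to0$. Hence $\zeta\to0$, which is impossible for unit vectors.

The coefficients of $g$ and $g^\circ$ are therefore rational functions that stay bounded near a generic point of every irreducible hypersurface. Their reduced denominators must be constant, so they are polynomials. Finally, (4) is unchanged when $Z$ is multiplied by a nonzero scalar. These polynomials are thus homogeneous of degree zero, and so they are constant.

By continuity, $g$ and $g^\circ$ divide the corresponding minors at every regular $Z$.

**Step 2: an auxiliary controllable pencil.**

Choose $\rho'\in J\setminus\{\rho\}$, and put $J'=J\setminus\{\rho,\rho'\}$. Use the forms $z_j$, $j\ne\rho$, as a basis of $\mathcal K^*$. For $j\in J'$, choose $o_j\in\mathcal O_j$ whose support in this basis contains that of every element of $\mathcal O_j$. Put $f_j=o_j+a_jz_j\in\mathcal O_j$.

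We claim that, for generic numbers $a_j$, the rows $sz_j-f_j$, $j\in J'$, are independent for every $s\in\mathbb C$. Suppose that
$$\sum_{j\in\Phi}\eta_j(sz_j-f_j)=0,$$
where $\Phi\subseteq J'$ is nonempty and all $\eta_j\ne0$. By (O2), the coefficient of some $z_i$ with $i\notin\Phi$ imposes a nontrivial linear equation on $\eta$. This equation involves neither $s$ nor the $a_j$. So the pair $(s,\eta)$, with $\eta$ taken up to scale, ranges over a set of dimension at most $|\Phi|-1$. The coefficients of $z_j$, $j\in\Phi$, express the $|\Phi|$ numbers $a_j$ rationally in terms of this pair. A generic choice avoids all these sets, and the claim follows.

Write these $m-1$ rows as $[\,s-B\ \ {-b}\,]$, where the last column corresponds to $z_{\rho'}$. The claim says that $(B,b)$ is controllable. Define $\pi(s)\in\mathcal K[s]$ by
$$\pi_{J'}=\operatorname{adj}(s-B)\,b,\qquad \pi_{\rho'}=\det(s-B).$$
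This vector has three properties:

- $f_j\pi=s\pi_j$ for all $j\in J'$;
- appending a row $\varphi$ to the $m-1$ rows gives the determinant $\varphi\pi(s)$;
- the map $o\mapsto o\pi$ is injective on $\mathcal K^*$.

For the last property, suppose that $o\pi=0$. Comparing degrees shows that $o$ has no $z_{\rho'}$ term, and controllability then gives $o=0$.

Each $\mathcal O_j\pi$ is therefore an $r$-dimensional space of polynomials of degree at most $m-1$. Since $s\pi_{\rho'}$ has degree $m$, the space
$$\mathcal L=\mathcal O_{\rho'}\pi+\mathbb C\,s\pi_{\rho'}$$
has dimension $r+1$.

Choose $\beta\in\mathbb C$ at which $\pi_\rho$ and the Wronskians of all these spaces are nonzero. There is a disc $\Omega$ around $\beta$ in which, counting multiplicities:

- $\pi_\rho$ has no root;
- every nonzero member of each $\mathcal O_j\pi$ has at most $r-1$ roots;
- every nonzero member of $\mathcal L$ has at most $r$ roots.

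Otherwise, a limit of normalized counterexamples on shrinking discs would vanish at $\beta$ to an order at least the dimension of its space. The Wronskian would then vanish at $\beta$.

**Step 3: a regular $Z$ with no extra roots in a given disc.**

Let $D$ be a bounded disc that contains the roots of $\chi_A$, $g$ and $g^\circ$. By Step 1, it can be chosen independently of $Z$. Choose $\alpha\ne0$ with $\beta+\alpha D\subset\Omega$, choose a cyclic row $q$, and define
$$Z_j=q\,\pi_j(\beta+\alpha A),\qquad j\in J .$$
The columns of $Z$ lie in $\mathcal K$.

If $o\in\mathcal O_j$ and $oZ=0$, then $\chi_A(\sigma)$ divides $(o\pi)(\beta+\alpha\sigma)$. This gives $r$ roots of $o\pi$ in $\Omega$, so $o=0$. Thus $Z$ is regular.

For $j\in J'$, we have $f_jZ=Z_j(\beta+\alpha A)$. Uniqueness in (4) gives $f_j=\beta z_j+\alpha F_j$. With $s=\beta+\alpha\sigma$, this reads
$$sz_j-f_j=\alpha(\sigma z_j-F_j),\qquad j\in J'.$$
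Consequently, $y_\rho(\sigma)$ is a nonzero constant times
$$\big(sz_{\rho'}-\beta z_{\rho'}-\alpha F_{\rho'}\big)\pi(s),$$
which is a nonzero member of $\mathcal L$.

So $y_\rho$ has at most $r$ roots in $D$, and $\chi_A$ accounts for all of them. This proves (b) at this $Z$, and hence for generic $Z$. The polynomial $g$ is a multiple of $\chi_A$, divides $y_\rho$, and has all its roots in $D$. Therefore $g=\chi_A$, which is (a).

Finally, the minor of $E^\circ(\sigma)$ that omits row $\rho'$ is a nonzero constant times $\pi_\rho(\beta+\alpha\sigma)$. It has no root in $D$. Hence $g^\circ=1$, which is (c). ∎
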